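# When Local Noise Is White for Bell Sampling: Two Sharp Thresholds in the $T$-Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Stabilizer learning from Bell samples has much stronger guarantees under global depolarizing, or white, noise than under general Pauli noise. Random circuits make local noise look white in single-copy statistics, and Tang and Steckmann asked whether the same happens for Bell sampling. We answer this for circuits of $s$ gates with two-qubit depolarizing noise of rate $p$ and no-fault probability $F$. For Haar-random brickwork circuits of at least linear depth, the answer is yes. The expected error, relative to the signal $F^2$, is $O(p\sqrt s+pn^2)$ whenever this is small and $p\ge4^{-n}$. For polynomial-size random Clifford brickwork circuits with $t$ $T$ gates spaced at linear depth, the answer depends sharply on $t$. At constant $F$, the white-noise approximation has asymptotically the largest possible error below $t=2n$, and it holds above $2n$ provided $s\gg n^5t$. For Bell difference samples the threshold is $t\approx1.104\,n$, and above it even noiseless samples are exponentially close to uniform. Away from that threshold, difference samples are therefore never both informative and white. The depolarizing learning guarantees nevertheless carry over, on average, to sufficiently deep circuits of this kind whose gates are hidden from the learner.

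## I. Introduction

Bell sampling measures two copies of a state in the Bell basis. It identifies stabilizer states [2], finds the stabilizer group of states prepared with few $T$ gates [3, 4], and benchmarks random circuits [3].

Tang and Steckmann [1] showed that the stabilizer group can also be learned from noisy copies, with guarantees that depend strongly on the noise model. Consider $n$-qubit states of nullity at most $t\ll n$. Under global depolarizing noise, their learner uses polynomially many copies up to a total error probability of about $0.159$. Under general Pauli noise the corresponding threshold is of order $1/t$. The follow-up work [5] also assumes global depolarizing noise.

The usual justification for that model is a theorem of Dalzell, Hunter-Jones and Brandão [6]. Take a random circuit with $s=\Omega(n\log n)$ gates and incoherent local noise of rate $p\ll1/(n\log n)$. Its computational-basis distribution is within $O(Fp\sqrt s)$ of the white-noise prediction, where $F$ is the fidelity. Ref. [1] ends by asking whether this extends to the two-copy statistics of Bell sampling. It also leaves the cases of Clifford$+T$ circuits and unitary designs to future work.

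The proof in [6] uses second moments of the gates, so it cannot distinguish Haar gates from Clifford gates. Bell probabilities are quadratic in the state, and their fluctuations involve fourth moments, which do distinguish them. We show that this changes the answer. Haar-random circuits and 4-designs make local noise white for Bell sampling. Clifford$+T$ circuits do so only beyond a linear number of $T$ gates, and we determine the constant.

## II. Summary of Results

### A. Problem Setup

#### 1. Circuits and Noise Model

Let $n$ be even. A circuit with $s$ two-qubit gates acts on $|0^n\rangle$. After each of these gates, with probability $p$, a *fault* applies one of the 15 nonidentity two-qubit Paulis, chosen uniformly. This is the gate noise simulated in [1]. All copies come from the same circuit and have independent faults. The $T$ gates and the Bell measurement are noiseless.

A *brickwork* circuit has an even number of layers, alternating between the pairs $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$. We use two ensembles.

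- In a *Haar circuit*, the gates are independent and Haar-random.
- In a *doped circuit*, the gates are independent uniformly random Cliffords, and $t$ $T$ gates act on qubit 1 at fixed positions between layers. Each $T$ gate is preceded by $C_0n$ layers containing no $T$ gate, called its *run-up*. Here $C_0$ is an absolute constant. We assume $s\le n^A$ for a fixed $A$.

#### 2. Problem Definition

Let $\psi$ be the ideal output and $\rho$ the noisy output. The white-noise model is

$$\omega=F\psi+(1-F)\frac{I}{2^n},\qquad F=(1-p)^s .$$

Write $B_\rho$ for the law of a Bell sample. Write $D_\rho$ for the law of a Bell difference sample, which is the sum of two independent Bell samples. With $U$ uniform on $\mathbb F_2^{2n}$,

$$B_\omega=F^2B_\psi+(1-F^2)U,\qquad D_\omega=F^4D_\psi+(1-F^4)U .$$

We ask how close $B_\rho$ is to $B_\omega$, and $D_\rho$ to $D_\omega$, in total variation distance (TV). The fault-free contributions agree, so these distances are at most $1-F^2$ and $1-F^4$. A pure state never gives an antisymmetric Bell outcome, so $\mathrm{TV}(B_\omega,U)=\Theta(F^2)$. A useful approximation to $B_\rho$ therefore needs error $o(F^2)$.

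Throughout, $n$ is sufficiently large and $\zeta>0$ is fixed. The constants $c,C>0$ may change from line to line and depend at most on $\zeta$ and $A$. Expectations are over the circuit unless stated otherwise. We write $\nu_k\sim\mathrm{Bin}(ks,p)$ for the number of faults in $k$ copies.

### B. Main Results

#### 1. Statements

**Theorem II.1 (Haar Gates).** *Let $p\ge4^{-n}$. In each case below, if $\eta\le c$, then*

$$\mathbb E\,\mathrm{TV}(B_\rho,B_\omega)\le CF^2\eta .$$

*(a) The circuit is a Haar brickwork circuit with $s\ge Cn^2$, and $\eta=p(\sqrt s+n^2)$.*

*(b) The circuit is a product of independent segments of $\tau$ Haar-random gates, in any architecture, each segment is a unitary 4-design with relative error at most $p$, and $\eta=p\sqrt{s\tau}$.*

For $s\ge n^4$, part (a) gives the same relative error as [6] gives for one copy. The one-dimensional circuits of Schuster, Haferkamp and Huang [11] are 4-designs with relative error $p$ at depth $O(\log(n/p))$. For products of these circuits at constant $F$, part (b) gives white noise at any depth growing faster than $\log n$.

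**Theorem II.2 (Threshold for Bell Samples).** *For doped circuits:*

*(a) If $t\le(2-\zeta)n$, then*

$$\mathbb E\,\mathrm{TV}(B_\rho,B_\omega)\ge\Pr[1\le\nu_2\le cn/\log n]-2^{-cn}.$$

*This is $1-F^2-o(1)$ when $ps=o(n/\log n)$.*

*(b) If $t\ge(2+\zeta)n$, $ps\le cn$ and $\eta=p(\sqrt{n^5s}+n^5t)\le c$, then*

$$\mathbb E\,\mathrm{TV}(B_\rho,B_\omega)\le CF^2\eta+2^{-cn}.$$

For constant $F$ and $s\gg n^5t$, the limiting error thus jumps from $1-F^2$ to $0$ at $t=2n$.

The finder of [1] uses difference samples, which have their own threshold. With $H$ the binary entropy, put

$$t_*=\frac{2}{1+H(1/4)}=1.1041\ldots$$

**Theorem II.3 (Threshold for Difference Samples).** *For doped circuits:*

*(a) If $t\le(t_*-\zeta)n$, then*

$$\mathbb E\,\mathrm{TV}(D_\rho,D_\omega)\ge\Pr[1\le\nu_4\le cn/\log n]-2^{-cn}.$$

*This is $1-F^4-o(1)$ when $ps=o(n/\log n)$.*

*(b) If $t\ge(t_*+\zeta)n$ and $ps\le cn$, then $\mathbb E\,\mathrm{TV}(D_\psi,U)$ and $\mathbb E\,\mathrm{TV}(D_\rho,U)$ are both at most $2^{-cn}$.*

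#### 2. Discussion

The next two statements show how far the depolarizing analysis of [1] extends to gate noise. In its regime $t<n$, the lower bound needs no randomness in the circuit.

**Proposition II.4.** *For every Clifford$+T$ circuit with $s$ noisy gates and $t$ $T$ gates, and every integer $w\ge1$,*

$$\mathrm{TV}(B_\rho,B_\omega)\ge\Pr[1\le\nu_2\le w]-(1+60s)^w\,2^{t-n}.$$

*The same bound holds for $\mathrm{TV}(D_\rho,D_\omega)$, with $\nu_4$ in place of $\nu_2$.*

The tests behind these lower bounds use a description of the circuit. A learner without that description, and with few copies relative to the depth, cannot see the difference.

**Proposition II.5.** *Consider doped circuits with $ps=O(1)$, and any algorithm that receives $N$ copies but not the gates. Replacing $\rho$ by $\omega$ changes the joint law of $\psi$ and the algorithm's output by $O\big(n^5N(N+t)/s+N4^{-n}\big)$ in total variation.*

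Hence the polynomial-copy guarantees of [1], including the threshold $1-F\approx0.159$, hold on average over doped circuits of sufficiently large polynomial size. Accuracy is then measured on $\omega$.

| Statistic | Gates | Is the noise white? |
|---|---|---|
| One copy [6] | Haar or Clifford | yes |
| Bell samples | Haar | yes |
| Bell samples | doped | no below $2n$, yes above |
| Difference samples | doped | no below $t_*n$, no signal above |

*Table I. Summary at constant $F$, under the size conditions of the theorems.*

The closest earlier work on two copies is by Hangleiter and Gullans [3]. They relate the purity of noisy random circuits, which is one statistic of the Bell distribution, to their fidelity. We control the whole distribution.

Without noise, the fourth moment of the Pauli spectrum decays as $(3/4)^t$ [7], and stabilizer entropies saturate at linear $T$-count [8]. Ref. [9] studies how local noise damps such moments. An argument based on the fourth moment alone would need $t\gtrsim2.41n$, so reaching $2n$ requires a truncation. Our two constants are entropy rates, in the spirit of entropic cutoff for random Markov chains [10].

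### C. Organization

Section III collects known facts and a counting lemma. Section IV proves Theorem II.1. Section V tracks how $T$ gates spread the two distributions, and Section VI proves the remaining statements.

## III. Preliminaries

### A. Bell Sampling

We identify Hermitian Paulis with labels in $\mathbb F_2^{2n}$, write $\langle\cdot,\cdot\rangle$ for the symplectic form, and put $A_Q=\operatorname{tr}(AQ)$. The Bell state $|x\rangle$ is an eigenvector of $Q\otimes Q$ with eigenvalue

$$\chi_x(Q)=(-1)^{y(Q)+\langle x,Q\rangle},$$

where $y(Q)$ counts the $Y$ factors. Since $\sum_QQ\otimes Q$ is $2^n$ times the swap, $\sum_Q\chi_x(Q)=\pm2^n$. A Pauli on one copy, or a common Clifford on both, permutes the Bell basis up to phases.

For states $\alpha,\beta$,

$$\langle x|\alpha\otimes\beta|x\rangle=4^{-n}\sum_Q\chi_x(Q)\,\alpha_Q\beta_Q .$$

In particular, the outcome is uniform if either state is maximally mixed. Cauchy–Schwarz and Parseval give

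$$\|B_\rho-B_\omega\|_1^2\le\sum_{Q\ne I}(\rho_Q^2-\omega_Q^2)^2. \tag{1}$$

A *pattern* $e$ lists the faults in each of several copies. It has $|e|$ faults and probability $p_e$. For two or four copies, $B_e$ and $D_e$ denote the distributions conditional on $e$. Thus $B_\rho=\sum_ep_eB_e$ and $D_\rho=\sum_ep_eD_e$.

### B. Mixing of Random Circuits

We use three published facts.

1. There is a constant $\gamma>0$, independent of $n$, with the following property [12, 13]. Let $V$ be two consecutive layers of a Haar circuit, and let $k\le4$. The map $A\mapsto\mathbb E\,V^{\otimes k}AV^{\dagger\otimes k}$ differs from the Haar average over $U(2^n)$ by at most $1-\gamma$, in the operator norm induced by the Hilbert–Schmidt norm $\|\cdot\|_2$.
2. A function on $U(d)$ that is $\ell$-Lipschitz for $\|\cdot\|_2$ is sub-Gaussian under Haar measure, with variance parameter $O(\ell^2/d)$ [16, Thm. 5.17].
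3. Every $n$-qubit Clifford has a brickwork Clifford circuit of depth $O(n)$ [15].

Each layer defines a Markov kernel $\Pi$ on nonidentity Paulis [14]. On every gate where the Pauli is nontrivial, $\Pi$ resamples it uniformly from the 15 possibilities. We call this the *Pauli chain*. It also describes the conjugation of a Pauli by random Clifford layers.

The kernel $\Pi$ is an orthogonal projection, and it is the two-copy map restricted to the operators $Q\otimes Q$. By Fact 1, two layers contract mean-zero functions by $1-\gamma$. We fix $C_0$ so that, from any start, the law after $C_0n$ layers is pointwise within a factor $1\pm2^{-n}$ of uniform.

**Lemma III.1.** *For some $\tau=O(n^5)$, a random Clifford brickwork circuit with $\tau$ gates is within $4^{-n}$ of a uniformly random Clifford in total variation.*

*Proof.* Let $G$ be the Clifford group modulo phases. The two layers act on $L^2(G)$ as projections $\Pi_1,\Pi_2$ that average over subgroups. Take a mean-zero unit vector $u=\Pi_1u$, and put $\epsilon=\|u-\Pi_2u\|$.

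Any single layer moves $u$ by at most $2\epsilon$. By Fact 3, every element of $G$ moves it by $O(n\epsilon)$. The average of all translates of $u$ is zero, so $\epsilon\ge c/n$. Hence $\Pi_2\Pi_1$ has norm at most $1-c/n^2$ on mean-zero functions. Since $|G|=2^{O(n^2)}$, $O(n^4)$ layers suffice. ∎

### C. Isolated Faults

Cut the circuit into consecutive segments of at most $\tau$ gates, and mark $m\ge1$ of them. Two faults are *neighbors* if their segment indices differ by at most two, whichever copies they lie in. A fault is *isolated* if it has no neighbor and its segment is unmarked. Let $\operatorname{iso}(e)$ count the isolated faults.

**Lemma III.2.** *Let $0\le\delta\le1$ and $\eta^2=p^2(s\tau+m^2\tau^2+\delta^2s^2)\le c$. Summing over four-copy patterns, with $0^0=1$,*

$$\sum_{|e|\ge2}p_e\,4^{|e|}\,\delta^{\operatorname{iso}(e)}\le CF^4\eta^2 .$$

*Proof.* Factor out $F^4$ and sum over Pauli types. Each faulty location then has weight $r=4p/(1-p)$. Split a pattern into connected components under the neighbor relation.

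Components with one fault have total weight at most $a=4r(m\tau+\delta s)$. List a larger component in time order. Each fault after the first has at most $12\tau$ possible locations, so these components have total weight at most

$$b=\sum_{j\ge2}4rs(12r\tau)^{j-1}\le96r^2s\tau .$$

Patterns with at least two faults therefore have weight at most $b+\sum_{j\ge2}(a+b)^j/j!\le C(a^2+b)$. ∎

## IV. Haar-Random Circuits

Define the seminorm $|A|_4=(\sum_{Q\ne I}A_Q^4)^{1/4}$. Let $A$ be traceless and Hermitian. The function $V\mapsto\operatorname{tr}(VAV^\dagger Q)$ has Haar mean zero and is $2\|A\|_2$-Lipschitz. Summing the bound of Fact 2 over $Q$ gives

$$\mathbb E\,|VAV^\dagger|_4^4\le C\|A\|_2^4. \tag{2}$$

Since $\|\sum_{Q\ne I}Q^{\otimes4}\|_2\le8^n$, Fact 1 extends (2) to Haar brickwork circuits with $\tau_0$ gates, for some $\tau_0=O(n^2)$. We choose $\tau_0$ to cover an even number of layers, at least $C_0n$.

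### A. Brickwork Circuits

*Proof idea.* Second moments show that the state is close to white in Hilbert–Schmidt norm. The last $\tau_0$ gates turn this into a bound on $|\cdot|_4$, which controls the Bell distribution.

*Proof of Theorem II.1(a).* Remove the last $\tau_0$ gates. Let $\psi',\rho',\omega',F'$ be the quantities for the remaining circuit. Since $p\tau_0$ is small, $F'\le2F$.

*Pauli paths.* The noise after a gate multiplies each Pauli that is nontrivial there by $f=1-16p/15$. Distinct Pauli paths have uncorrelated amplitudes, and their mean squared amplitudes are the path probabilities of the Pauli chain [17]. Therefore

$$\mathbb E\|\rho'-\omega'\|_2^2=(1-2^{-n})\,\mathbb E(f^W-F')^2 .$$

Here the chain starts uniformly on $\{I,Z\}^n\setminus\{I\}$, and $W$ counts the gates on which it is nontrivial.

Write $W=W_0+W_1$ and $F'=F_0F_1$, where the index $0$ refers to the first $\tau_0$ gates. Then

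$$f^W-F'=f^{W_0}(f^{W_1}-F_1)+F_1(f^{W_0}-F_0),\qquad|f^{W_0}-F_0|\le2p\tau_0 .$$

After $\tau_0$ gates the law of the chain is at most twice the uniform law. So it suffices to bound $\mathbb E(f^{W_1}-F_1)^2$ for the stationary chain.

*The stationary chain.* Fix $j\in\{1,2\}$. In a layer of $g$ gates, the number $w$ of gates hit is $\mathrm{Bin}(g,15/16)$, conditioned on an event of probability $1-4^{-n}$. Using $p\ge4^{-n}$,

$$\mathbb Ef^{jw}=(1-p)^{jg}\big(1+O(p^2n)\big).$$

Write $f^{jw}/\mathbb Ef^{jw}=1+\xi$. The function $\xi$ has mean zero, supremum norm $O(pn)$ and $L^2$ norm at most $v=O(p\sqrt n)$. Multiplication by $\xi$ commutes with the layer's kernel.

Two layers thus act, after normalization, by $K=(1+\xi_2)\Pi_2\Pi_1(1+\xi_1)$. Split functions into a constant part $a$ and a mean-zero part $u$. The constant block of $K$ is within $v^2$ of $1$, and its off-diagonal blocks have norm at most $3v$. Its mean-zero block has norm at most $1-\gamma/2$, because $pn$ is small.

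Starting from $a=1$ and $u=0$, the inequality $\|u\|\le12va/\gamma$ is therefore preserved. Each step multiplies $a$ by $1+O(v^2)$. There are $O(s/n)$ steps, so $\mathbb Ef^{jW_1}=F_1^j\,e^{O(p^2s)}$. Expanding the square gives

$$\mathbb E\|\rho'-\omega'\|_2^2\le CF^2\eta^2. \tag{3}$$

*The last gates.* Let $V_e$ be the last $\tau_0$ gates with a single-copy pattern $e$ inserted. A Haar gate absorbs a Pauli, so $V_e$ has the same law for every $e$. Up to a multiple of the identity,

$$\rho-\omega=\sum_ep_eV_e(\rho'-\omega')V_e^\dagger+F'\sum_{e\ne\emptyset}p_eV_e\psi'V_e^\dagger .$$

Average over the last gates only. Minkowski's inequality and (2) give

$$(\mathbb E|\rho-\omega|_4^4)^{1/4}\le C\big(\|\rho'-\omega'\|_2+Fp\tau_0\big),\qquad(\mathbb E|\omega|_4^4)^{1/4}\le CF .$$

By (1) and Hölder's inequality,

$$\|B_\rho-B_\omega\|_1\le|\rho-\omega|_4^2+2|\rho-\omega|_4\,|\omega|_4 .$$

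Averaging over the remaining gates with (3) gives $CF^2(\eta^2+\eta)$. ∎

### B. Products of Designs

Let $M$ be the four-copy channel of a segment, and $M_H$ that of a Haar unitary. Relative error $p$ means that $(1-p)M_H\preceq M\preceq(1+p)M_H$ in the completely positive order.

*Proof of Theorem II.1(b).* For a four-copy pattern $e$ with outputs $\psi^1,\dots,\psi^4$, put

$$\mu(e)=\mathbb E\sum_{Q\ne I}\prod_{i=1}^4\psi^i_Q .$$

Expanding (1) gives $\mathbb E\|B_\rho-B_\omega\|_1^2\le\sum_{|e|\ge2}p_e|\mu(e)|$. Mark the first segment and the last two. We will show that

$$|\mu(e)|\le C(5p)^{\operatorname{iso}(e)}.$$

Lemma III.2 with $\delta=5p$ then finishes the proof.

We obtain $\mu(e)$ by evolving $(|0^n\rangle\langle0^n|-I/2^n)^{\otimes4}$ and taking its trace against the positive operator $\sum_QQ^{\otimes4}$. The partial trace of the evolving operator over any one copy stays zero.

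*One isolated fault.* Its segment and the two adjacent segments act as $M\Lambda M$, where $\Lambda$ is the channel of the faulty segment. If the adjacent segments were Haar unitaries, the fault would be conjugated by an independent Haar unitary. Hence

$$M_H\Lambda M_H=\big((1+\kappa)\mathcal D-\kappa\,\mathrm{id}\big)M_H,\qquad\kappa=(4^n-1)^{-1},$$

where $\mathcal D$ completely depolarizes the faulty copy. The $\mathcal D$ term annihilates the evolving operator. We may therefore replace $M\Lambda M$ by

$$\Gamma=M\Lambda M-M_H\Lambda M_H-\kappa M_H .$$

This map lies between $\pm\bar\Gamma$, where $\bar\Gamma=3pM_H\Lambda M_H+\kappa M_H$. So $\Gamma$ is a difference of two completely positive maps with sum $\bar\Gamma$. Moreover, $\bar\Gamma$ is a mixture of product unitary channels, scaled by $3p+\kappa\le5p$.

*All isolated faults.* Their triples of segments are disjoint and avoid the last segment. Make the replacement in each triple, and expand the input into 16 signed product states. Then $|\mu(e)|$ is at most $16(5p)^{\operatorname{iso}(e)}$ times the largest value, over states $\varphi_1,\dots,\varphi_4$, of

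$$\mathbb E\sum_Q\prod_{i=1}^4(V_i\varphi_iV_i^\dagger)_Q .$$

Here $V_i$ is the last segment with the faults of copy $i$. Each $V_i$ has the law of a fault-free segment. Hölder's inequality, the design property and (2) bound this expression by a constant. ∎

## V. How $T$ Gates Spread the Samples

Fix a pattern $e$ in a doped circuit. Cliffords and faults only permute the labels of Bell samples and difference samples, so only the $T$ gates can spread these distributions.

If a run-up implements the Clifford $R$, then $TR\propto R\,e^{-i\pi P/8}$ with $P=R^\dagger Z_1R$. We call $P$ the *axis*. Its label is independent of earlier gates, and its law is within a factor $1\pm2^{-n}$ of uniform on nonzero labels.

### A. Bell Samples

On the eigenspace $P\otimes P=-1$, the operator $(e^{-i\pi P/8})^{\otimes2}$ is the identity. On the eigenspace $P\otimes P=1$, it equals $(I-iP\otimes I)/\sqrt2$. Thus the gate acts separately on each pair $\{x,x+P\}$ of Bell labels. It does nothing if $\chi_x(P)=-1$. Otherwise it mixes the two amplitudes by a unitary whose entries have modulus $1/\sqrt2$.

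### B. Difference Samples

We need a standard observation [3, 4].

**Observation V.1.** *After $j$ $T$ gates of any Clifford$+T$ circuit, there is a Pauli group $S$ of dimension at least $n-j$ that stabilizes the state, up to signs, for every fault pattern.*

Indeed, faults change only signs, and at each $T$ gate we pass to the subgroup that commutes with it.

Let $\mathcal K_P$ be the Markov kernel that moves $x$ to $x+P$ with probability $1/4$ if $\langle x,P\rangle=0$, and with probability $1/2$ otherwise. Define $\tilde D_e$ by starting from the initial difference distribution, applying the true permutations for Cliffords and faults, and applying $\mathcal K_{Z_1}$ at each $T$ gate.

**Lemma V.2 (Classical Description).** *For every four-copy pattern $e$, $\mathbb E\|D_e-\tilde D_e\|_1\le2^{-cn}$.*

*Proof.* For current states $\psi^1,\dots,\psi^4$, the difference distribution has Fourier coefficients $\hat D(Q)=\prod_i\psi^i_Q$. A rotation about $P$ fixes $\psi^i_Q$ if $Q$ commutes with $P$. Otherwise it replaces $\psi^i_Q$ by $(\psi^i_Q\pm\psi^i_{Q+P})/\sqrt2$, with a sign independent of $i$. In that case $\hat D(Q)$ becomes

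$$\tfrac14\big(\hat D(Q)+\hat D(Q+P)\big)+\text{14 mixed terms}.$$

Without the mixed terms, this is exactly the action of $\mathcal K_P$. Markov kernels contract $\ell_1$, so it suffices to add up the $\ell_1$ errors $\epsilon_j$ caused by the mixed terms at the $j$th $T$ gate.

Put $u_Q=\max_i|\psi^i_Q|$ at the start of the run-up. Faults in the run-up can be moved to its start, where they do not change $u$. By Parseval,

$$\epsilon_j^2\le C\sum_Qu_Q^6\,u_{Q+P}^2. \tag{4}$$

*Early gates.* Let $j\le n/2$. By Observation V.1, $u$ is supported on the centralizer $S^\perp$ of a group of dimension at least $n/2$. The sum in (4) vanishes unless $P\in S^\perp$. Since $\epsilon_j\le2$, we get $\mathbb E\epsilon_j=O(2^{-n/2})$.

*Late gates.* Let $m_i=2^{-n}\sum_Q(\psi^i_Q)^4$, which is at most $1$. We have $\sum_Qu_Q^2\le4\cdot2^n$ and $\sum_Qu_Q^6\le2^n\sum_im_i$. Averaging (4) over $P$ gives $\mathbb E\epsilon_j^2\le C\sum_i\mathbb Em_i$.

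On a pair $\{Q,Q+P\}$ that anticommutes with $P$, the rotation changes the sum of fourth powers from $a^4+b^4$ to $(a^4+b^4)/2+3a^2b^2$. So one $T$ gate takes $m_i$ to at most $\frac34m_i+O(2^{-n})$ in expectation, as in [7]. For $j>n/2$ this gives $\mathbb E\epsilon_j=O((3/4)^{n/4})$.

Summing over the polynomially many gates proves the lemma. ∎

### C. The Entropic Threshold

We treat $X=4^nB_e$ and $X=4^n\tilde D_e$ together. Both densities start equal to $2^n$ on a $2^{-n}$ fraction of the labels. A $T$ gate acts on each pair $\{x,x+P\}$ with a parameter $\beta\in\{\beta_0,\beta_1\}$. The two values are $\{0,\frac12\}$ for Bell samples and $\{\frac14,\frac12\}$ for difference samples.

Write $a,b$ for the old densities on a pair and $a',b'$ for the new ones. In both cases $a'+b'=a+b$, and

$$\sqrt{a'}\le\sqrt{(1-\beta)a}+\sqrt{\beta b}, \tag{5}$$

$$a'^q+b'^q\le\big(\beta^q+(1-\beta)^q\big)(a^q+b^q)\qquad(0<q<1). \tag{6}$$

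For $\beta=\frac12$, inequality (6) follows from conservation of mass, concavity and subadditivity of $a\mapsto a^q$. For $\beta\in\{0,\frac14\}$ the update is linear, and subadditivity suffices.

For each $x$, a random axis gives each value of $\beta$ with probability $\frac12+O(2^{-n})$. The one exception is $x=0$ for difference samples, where $\beta=\frac14$ always. Put

$$h=\tfrac12\big(H(\beta_0)+H(\beta_1)\big).$$

Then $1/h=2$ for Bell samples and $1/h=t_*$ for difference samples.

**Lemma V.3 (Spreading).** *Average over the circuit and a uniform label.*

*(a) If $t\le(1/h-\zeta)n$, then $\mathbb E\min(X,1)\le2^{|e|-cn}$.*

*(b) If $t\ge(1/h+\zeta)n$, then for some $L=2^{cn}\le2^{n/2}$ independent of $e$,*

$$\mathbb E\,X^2\mathbf 1[X\le L]\le C\,16^{|e|},\qquad\mathbb E\,X\mathbf 1[X>L]\le C\,16^{|e|}/L .$$

*Proof idea.* Each $T$ gate adds $h$ bits of entropy, and $n$ bits are missing at the start. Moments of order near one detect this rate. For (b) we use a function that behaves like such a moment at very large values and is quadratic elsewhere.

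*Proof.* Let $\kappa(q)=\frac12\sum_{i=0,1}\big(\beta_i^q+(1-\beta_i)^q\big)$. Near $q=1$,

$$\log_2\kappa(q)=-(q-1)h+O\big((q-1)^2\big).$$

Initially $\mathbb EX^q=2^{(q-1)n}$. At most $|e|$ run-ups contain a fault.

*Below the threshold.* Take $q<1$. By (6), a $T$ gate with a fault-free run-up multiplies $\mathbb EX^q$ by at most $\kappa(q)+O(2^{-n})$. The exceptional label has a smaller factor, so it is covered too. Any other $T$ gate multiplies $\mathbb EX^q$ by at most $2$. Hence

$$\mathbb E\min(X,1)\le\mathbb EX^q\le C\,2^{|e|}\,2^{(q-1)n}\kappa(q)^t .$$

Choosing $q$ close enough to $1$ proves (a).

*Above the threshold.* Take $1<q<2$ and define

$$\Phi(a)=\min(a^2,\;L^{2-q}a^q).$$

Then $\Phi(za)\le z^q\Phi(a)$ for $z\le1$, and $\Phi(za)\le z^2\Phi(a)$ for $z\ge1$.

Fix a small $\theta>0$ and compare the two terms on the right of (5). If the smaller is at most $\theta$ times the larger, then $a'\le(1+\theta)^2\max((1-\beta)a,\beta b)$. Otherwise $a'^2\le4\theta^{-2}ab$. In both cases

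$$\Phi(a')\le(1+\theta)^4\big[(1-\beta)^q\Phi(a)+\beta^q\Phi(b)\big]+4\theta^{-2}ab .$$

The average of $X(x)X(x+P)$ over $x$ and $P$ is at most $2$. For difference samples $X\le2^n$ always, because the kernels are doubly stochastic. The exceptional label therefore contributes $O(1)$. A fault-free run-up gives

$$\mathbb E\Phi(X')\le\kappa'\,\mathbb E\Phi(X)+C,\qquad\kappa'=(1+\theta)^5\kappa(q).$$

Any other $T$ gate multiplies $\mathbb E\Phi(X)$ by at most $8$, since $a'\le2\max(a,b)$.

Choose $q$ close to $1$ and then $\theta$ small. We get $\frac12\le\kappa'<1$ and $2^{(q-1)n}\kappa'^{\,t}\le2^{-cn}$ for some $0<c\le\frac12$. With $L=2^{cn}$, iteration gives

$$\mathbb E\Phi(X)\le16^{|e|}\big(L\,2^{(q-1)n}\kappa'^{\,t}+C\big)\le C\,16^{|e|}.$$

Finally, $\Phi(a)=a^2$ for $a\le L$, and $\Phi(a)\ge La$ for $a>L$. ∎

## VI. Proofs of the Thresholds

### A. Lower Bounds

**Lemma VI.1.** *For every circuit and every $w\ge1$, with $X_e=4^nB_e$,*

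$$\mathrm{TV}(B_\rho,B_\omega)\ge\Pr[1\le\nu_2\le w]-\sum_{|e|\le w}\mathbb E_x\min(X_e,1).$$

*The same holds for difference samples, with $\nu_4$ and $X_e=4^nD_e$.*

*Proof.* Let $Z$ be the union of the sets $\{X_e>1\}$ over $|e|\le w$. Then

$$B_\rho(Z)\ge\Pr[\nu_2\le w]-\sum_{|e|\le w}B_e(X_e\le1),$$

$$B_\omega(Z)\le F^2+\sum_{|e|\le w}U(X_e>1).$$

Subtract, using $F^2=\Pr[\nu_2=0]$ and $B_e(X_e\le1)+U(X_e>1)=\mathbb E_x\min(X_e,1)$. The proof for four copies is identical. ∎

In either case there are at most $(1+60s)^w$ patterns with $|e|\le w$.

*Proof of Proposition II.4.* By Observation V.1, each $B_e$ and each $D_e$ is supported on one coset of $S^\perp$. Such a coset has at most $2^{n+t}$ elements, so $\mathbb E_x\min(X_e,1)\le2^{t-n}$. Apply Lemma VI.1. ∎

*Proof of Theorems II.2(a) and II.3(a).* Lemma V.3(a), together with Lemma V.2 for difference samples, bounds the expectation of each term in Lemma VI.1 by $2^{w-cn}$. Take $w=\lfloor c'n/\log n\rfloor$ with $c'$ small. Since $s\le n^A$, the whole sum is $2^{-\Omega(n)}$. If $ps=o(n/\log n)$, Markov's inequality gives $\Pr[\nu_k>w]=o(1)$. ∎

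### B. Uniformity of Difference Samples

*Proof of Theorem II.3(b).* Apply Lemma V.3(b) after $t_1=\lceil(t_*+\zeta/2)n\rceil$ $T$ gates, and split the density into its parts on $\{X\le L\}$ and $\{X>L\}$. The classical chain evolves the two parts linearly and preserves their masses.

The kernel $\mathcal K_P$ reduces the variance of a function $u$ by

$$\mathbb E_x\,\beta(1-\beta)\big(u(x)-u(x+P)\big)^2,\qquad\text{where }\beta(1-\beta)\ge\tfrac3{16}.$$

So the variance never increases. After a fault-free run-up, it is multiplied by at most $2/3$ in expectation. Thus

$$\mathbb E\|\tilde D_e-U\|_1\le\Big(C\,16^{|e|}\,(2/3)^{t-t_1-|e|}\Big)^{1/2}+C\,16^{|e|}/L\le16^{|e|}\,2^{-cn}.$$

Lemma V.2 transfers this bound to $D_e$. The empty pattern gives the claim for $D_\psi$. For $D_\rho$, use $\sum_ep_e16^{|e|}\le e^{60ps}$ and take $ps/n$ small enough. ∎

### C. White Noise for Bell Samples

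Cut the doped circuit into segments of the length $\tau=O(n^5)$ given by Lemma III.1. The last segment may be shorter. Assign each $T$ gate to the segment of the preceding layer. Mark the first segment, the last two, and every segment that contains a $T$ gate or is adjacent to one that does. Then $m\le3t+3$.

**Lemma VI.2 (Resampling).** *Fix a pattern with an isolated fault. Let $R$ be the ideal Clifford of its segment together with the two adjacent segments. Up to total variation $O(4^{-n})$, the faulty copy undergoes $ER$ there and all other copies undergo $R$, where $E$ is uniform over all $4^n$ Paulis and independent of $R$ and the rest of the circuit.*

*Proof.* Write $R=R_+R_0R_-$, and use Lemma III.1 to replace $R_\pm$ by uniform Cliffords. Given the middle segment, $R_+$ and $R$ are now independent and uniform.

Move the fault to the end of its own segment, and then through $R_+$. It becomes a uniform nonidentity Pauli, independent of $R$. Allowing the identity changes its law by $4^{-n}$. ∎

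*Proof idea for Theorem II.2(b).* An isolated fault makes the Bell outcome uniform on average. Most fault patterns therefore give nearly uncorrelated deviations from uniform. Lemma V.3 bounds their variances after a truncation that loses exponentially little mass.

*Proof of Theorem II.2(b).* Expectations now include a uniform label $x$. Put $X_e=4^nB_e$ and $Y_e=X_e\mathbf 1[X_e\le L]-1$. Lemma V.3(b) gives

$$|Y_e|\le L,\qquad\mathbb EY_e^2\le C\,16^{|e|},\qquad0\le-\mathbb EY_e\le C\,16^{|e|}/L. \tag{7}$$

Since $4^n(B_\rho-B_\omega)=\sum_{e\ne\emptyset}p_e(X_e-1)$,

$$\mathbb E\|B_\rho-B_\omega\|_1\le\Big(\sum_{e,e'\ne\emptyset}p_ep_{e'}\,\mathbb EY_eY_{e'}\Big)^{1/2}+Ce^{30ps}/L. \tag{8}$$

Regard $(e,e')$ as a four-copy pattern with at least two faults.

*No isolated fault.* Cauchy–Schwarz and (7) give $|\mathbb EY_eY_{e'}|\le C\,4^{|e|+|e'|}$. By Lemma III.2 with $\delta=0$, these pairs contribute at most $CF^4\eta^2$ to the sum in (8).

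*An isolated fault.* Suppose it lies in $e$, and pass to the law of Lemma VI.2. This changes $\mathbb EY_eY_{e'}$ by $O(L^24^{-n})$. The bounds in (7) on $\mathbb EY_e^2$ and $|\mathbb EY_e|$ remain valid, because $L\le2^{n/2}$.

Condition on $x$, $R$ and the rest of the circuit. This fixes $Y_{e'}$. Averaging over $E$ makes the faulty copy maximally mixed, so $X_e$ has conditional mean $1$. The conditional mean of $Y_e$ is therefore $-\mu$ for some $0\le\mu\le1$. In particular,

$$\mathbb E\mu^2\le\mathbb E\mu\le C\,16^{|e|}/L .$$

Cauchy–Schwarz now gives $|\mathbb EY_eY_{e'}|\le C\,4^{|e|+|e'|}L^{-1/2}$, which also absorbs the resampling error. These pairs contribute at most $Ce^{12ps}L^{-1/2}$.

Insert both bounds into (8). When $ps/n$ is small enough, the terms involving $L$ are $2^{-\Omega(n)}$. ∎

### D. Learners without the Circuit

*Proof of Proposition II.5.* Use the same segments and marks, and draw the faults of all $N$ copies. By a union bound, some fault is not isolated with probability

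$$O\big((Np)^2s\tau+Npm\tau\big)=O\big(n^5N(N+t)/s\big).$$

Otherwise the faults lie in disjoint triples of segments. Apply Lemma VI.2 to each of them, at total expected cost $O(Nps\,4^{-n})$. The resampled Paulis are independent of each other and of $\psi$.

After averaging over them, every faulty copy is maximally mixed and every other copy is $\psi$. Each copy is fault-free with probability $F$, independently of the others. Up to the stated error, the learner therefore receives $\omega^{\otimes N}$. ∎

## VII. Conclusion and Outlook

For one copy, scrambling by Clifford gates already makes local noise white. For Bell sampling, the circuit must also spread each faulty state's outcomes across the label space. In doped circuits a $T$ gate supplies half a bit of the missing $n$ bits for Bell samples, and about $0.906$ bits for difference samples. These rates give the thresholds $2n$ and $t_*n$.

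Both thresholds lie beyond the regime $t<n$ of stabilizer learning. There, at constant $F$ and $t\le(1-\zeta)n$, global depolarizing noise does not approximate the samples of any fixed polynomial-size Clifford$+T$ circuit. It does describe what a learner with a limited number of copies sees on a sufficiently deep, unknown doped circuit.

Several questions remain. The factor $n^5$ in Theorem II.2(b) and Proposition II.5 comes from a crude mixing bound, and we do not claim that it is necessary. For plain brickwork circuits, Theorem II.1(a) needs $p\ll n^{-2}$, while the single-copy theorem reaches $p\ll1/(n\log n)$. We have not determined the critical windows at the two thresholds, and our proofs do not cover coherent or non-unital noise.
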